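# On Debiasing Functions of a Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when $f(\mathbb E X)$ can be estimated from independent copies of $X$ without bias, with finite variance, and with a finite expected number of samples. For a locally Lipschitz $f$ of a real mean $\theta$, the answer is given, up to a null set of means, by the convergence at zero of
$$\int_0 \frac{|f(\theta+h)+f(\theta-h)-2f(\theta)|}{h^2}\,dh.$$
Where the integral converges, one estimator works for all input laws of finite variance. Where it diverges, no estimator works, even for Gaussian or Bernoulli inputs. We also find the exact smoothness threshold for classes of functions in every dimension. A continuous derivative is not enough, and the sample size must sometimes depend on the data.

## 1 Introduction

Many objectives in statistics and machine learning apply a nonlinear function $f$ to an expectation. Replacing the expectation by a mini-batch mean creates a bias, which can often be removed by using a random number of samples (McLeish, 2011; Rhee and Glynn, 2015). If the resulting estimator has finite variance and finite expected cost, averages of its copies converge at the usual square-root Monte Carlo rate (Glynn and Whitt, 1992). We ask for which $f$ such an estimator exists.

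Several sufficient conditions are known. The multilevel method of Blanchet and Glynn (2015), as developed by Blanchet, Glynn and Pei (2019), needs a Hölder continuous derivative near the mean, a growth condition, and more than two moments. Chopin, Crucinio and Singh (2024) use Taylor series of analytic functions. For Bernoulli inputs, Koskela et al. (2026) obtain a bounded estimator from more than three derivatives, and leave open how many their estimator needs for finite variance.

To our knowledge, no matching necessary condition was known. For Gaussian inputs, the sequential Cramér–Rao inequality (Wolfowitz, 1947) bounds variance times cost from below by $f'(\theta)^2$, which is finite almost everywhere for every Lipschitz $f$.

The problem of removing mini-batch bias arises in the work of Jolicoeur-Martineau (2019) on relativistic divergences. That paper tests an objective on a two-valued critic of vanishing amplitude, and it compares paired and averaged objectives by Jensen's inequality. For a suitable critic, the gap between these objectives is a second difference of $f$. We show that this quantity, summed over all amplitudes, decides whether debiasing is possible.

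Our results are as follows:

1. For every locally Lipschitz $f$, we identify up to a null set the means at which debiasing with finite variance and cost is possible. Two moments suffice, and no growth condition is needed.
2. We show that a Dini condition is the exact threshold for smoothness classes on $\mathbb R^d$, and that some $C^1$ functions fail at almost every mean.
3. We show that estimators which draw their sample size in advance cannot attain the characterization.
4. We give an estimator whose variance plus cost, averaged over the mean, matches a general lower bound.

## 2 Background

### 2.1 Estimators with a random sample size

Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$ and mean $\theta$. An *estimator* is a pair $(T,N)$. Here $N\ge1$ is a stopping time for the filtration generated by the samples and by independent auxiliary randomness, and $T$ is a real output determined at time $N$. The estimator is *non-adaptive* if $N$ depends only on the auxiliary randomness.

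The estimator is *unbiased at $\mu$* if $N<\infty$ almost surely, $\mathbb E|T|<\infty$ and $\mathbb ET=f(\theta)$. We call it *efficient at $\mu$* if, in addition,
$$\operatorname{Var}T<\infty\qquad\text{and}\qquad\mathbb EN<\infty.$$
Cost counts samples only, and $T$ may have either sign. Constraints on the range of $T$ lead to different problems (Keane and O'Brien, 1994; Holtz, Nazarov and Peres, 2011; Jacob and Thiery, 2015).

### 2.2 Relativistic objectives and the Jensen gap

Given a critic $C$, real data $x$ and fake data $y$, the paired objective is $2\mathbb Ef(C(x)-C(y))$. The one-way averaged objective is $2\mathbb Ef(C(x)-\mathbb EC(y))$. If $C(x)=\theta$ and $C(y)=\pm h$ with equal probabilities, the two objectives differ by the *Jensen gap*
$$\Delta_f(\theta,h)=f(\theta+h)+f(\theta-h)-2f(\theta).$$
The main lemma of Jolicoeur-Martineau (2019) rests on $\Delta_f(0,h)/h\to0$. We will need these ratios to be summable over scales.

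## 3 Debiasable Functions

**Definition 3.1.** Let $\Theta$ be an open interval and $f:\Theta\to\mathbb R$. The *Dini set* $\mathcal D_f$ consists of the $\theta\in\Theta$ such that
$$\int_0^\delta|\Delta_f(\theta,h)|\,h^{-2}\,dh<\infty\quad\text{for some }\delta>0.$$

### 3.1 Main theorem

**Theorem 3.1.** Let $f:\Theta\to\mathbb R$ be locally Lipschitz.

**(a)** There are an estimator and a Lebesgue-null set $\mathcal Z$ with the following properties. The estimator is unbiased at every law with finite variance and mean in $\Theta$. It is efficient at every such law whose mean lies in $\mathcal D_f\setminus\mathcal Z$. The set $\mathcal Z$ contains no point near which $f$ has a Hölder continuous derivative.

**(b)** For any estimator, the set of $\theta\in\Theta\setminus\mathcal D_f$ such that it is efficient at $\mathcal N(\theta,1)$ is null. The same holds for $\mathrm{Bernoulli}(\theta)$ when $\Theta\subset(0,1)$. The Gaussian statement only requires $f$ to have locally bounded variation.

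Part (a) covers $e^\theta$, $\log\theta$ and $1/\theta$ at every point of their domains, with two moments. It covers every concave function at almost every point, since concave functions are twice differentiable almost everywhere. Part (b) allows arbitrary stopping rules and assumes no uniformity in $\theta$.

Appendix A outlines the argument, and Appendices B and C give the proofs.

### 3.2 Smoothness classes

Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing. Let $\mathcal C_\omega$ be the class of continuous $f:\mathbb R^d\to\mathbb R$ such that $|\Delta_f(x,h)|\le|h|\,\omega(|h|)$ for all $x$ and all $0<|h|\le1$.

**Theorem 3.2.**

**(a)** If $\int_0^1\omega(h)\,dh/h<\infty$, every $f\in\mathcal C_\omega$ has a non-adaptive estimator that is efficient at every law with finite second moment.

**(b)** If the integral diverges and $\omega(h)/\sqrt h$ is nonincreasing, there is $f\in\mathcal C_\omega$ for which any estimator is efficient at $\mathcal N(\theta,I_d)$ only for a null set of $\theta$.

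Thus gaps of order $h/\log^{\gamma}(1/h)$ guarantee an efficient estimator exactly when $\gamma>1$.

**Corollary 3.3.** There is $f\in C^1(\mathbb R)$ for which any estimator is efficient at $\mathcal N(\theta,1)$ only for a null set of $\theta$.

Both statements are proved in Appendix D.

### 3.3 The need for adaptivity

The standard debiasing schemes draw the truncation level independently of the data. No such scheme attains Theorem 3.1(a).

**Theorem 3.4.** There are $f\in C^1(\mathbb R)$ and a set $E\subset\mathcal D_f$ of positive measure such that any non-adaptive estimator is efficient at $\mathcal N(\theta,1)$ only for a null set of $\theta\in E$.

Appendix E contains the proof.

## 4 Estimators

### 4.1 The chord estimator

Let $f$ be 1-Lipschitz on $\mathbb R$; Appendix B removes this restriction. We combine a randomly truncated telescoping sum with the median of means (Nemirovsky and Yudin, 1983). Spending more samples near a singularity is familiar from nested simulation (Giles and Haji-Ali, 2019).

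Draw independent uniform variables $U,U',U''$ on $(0,1)$. For $k\ge0$, define nested grids by
$$r_k=2^{-k-U'},\qquad\Gamma_k=r_0U''+r_k\mathbb Z.$$
Let $\ell_{k,y}$ be the affine function that agrees with $f$ at both ends of the half-open cell of $\Gamma_k$ containing $y$. The slopes of the two chords meeting at $b\in\Gamma_k$ differ in absolute value by
$$\kappa_k(b)=|\Delta_f(b,r_k)|/r_k\le2.$$

Level $k$ uses ten fresh mini-batches of size $4^k$. Let $Y_k$ be the median of the first nine batch means, and let $Z_k$ be the tenth mean. Put
$$D_0=\ell_{0,Y_0}(Z_0),\qquad D_k=\ell_{k,Y_k}(Z_k)-\ell_{k-1,Y_{k-1}}(Z_k).\tag{1}$$

The probability of continuing depends on the Jensen gaps near the current estimate:
$$q_k(y)=8^{-k}+\sum_{j\ge k}2^{(j-k)/2}r_j^2\sum_{b\in\Gamma_j}\frac{\kappa_j(b)}{(1+|b-y|/r_k)^2},\qquad p_k=\min\{1,q_1(Y_0),\dots,q_k(Y_{k-1})\}.$$
Run level $0$, then run the levels $k=1,2,\dots$ as long as $U\le p_k$. Return
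$$T=D_0+\sum_{k\ge1}\mathbf 1\{U\le p_k\}\,\frac{D_k}{p_k}.\tag{2}$$

To state the guarantee, define
$$J_f(\theta)=\int_0^1\frac{|\Delta_f(\theta,h)|}{h^2}\,dh,\qquad G_f(\theta)=\int_{\mathbb R}\int_0^1\frac{|\Delta_f(\theta+th,h)|}{h^2}\,dh\,\frac{dt}{(1+|t|)^{3/2}}.$$
A subscript $\theta$ on an expectation or a variance refers to $\mathcal N(\theta,1)$ inputs.

**Theorem 4.1.** There is a universal constant $c$ such that the following hold for every 1-Lipschitz $f$.

**(a)** The estimator (2) is unbiased at every law with mean $\theta$ and variance $\sigma^2<\infty$, and
$$\operatorname{Var}T+\mathbb EN\le c\,(1+\sigma)^8\,(1+G_f(\theta)).$$

**(b)** It satisfies
$$\int_0^1(\operatorname{Var}_\theta T+\mathbb E_\theta N)\,d\theta\le c\Big(1+\int_{-1}^2J_f\Big).$$

**(c)** Every estimator that is unbiased at $\mathcal N(\theta,1)$ for all $\theta\in[-2,3]$ satisfies
$$\int_{-2}^3(\operatorname{Var}_\theta T+\mathbb E_\theta N)\,d\theta\ge\frac1c\Big(1+\int_0^1J_f\Big).$$

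### 4.2 Relativistic average objectives

Jolicoeur-Martineau (2019) removed the mini-batch bias for the least-squares loss only. Fix a critic with finite variance under both distributions. Draw one real sample $x$, and apply (2) to the inputs $C(x)-C(y_i)$. This estimates $\mathbb Ef(C(x)-\mathbb EC(y))$ without bias.

For the log-sigmoid loss, $|f''|\le1/4$, so $G_f\le1$ and the variance and cost are finite. For the hinge loss $\min(z,1)$, we have $|\Delta_f(b,h)|=(h-|b-1|)_+$. Hence
$$G_f(\theta)\le c\int_0^1\Big(1+\frac{|\theta-1|}h\Big)^{-3/2}\frac{dh}h\le c'\Big(1+\log_+\frac1{|\theta-1|}\Big).$$
The variance and cost are therefore finite if, for example, $C(x)$ has a bounded density.

## 5 Conclusion

Up to a null set, a locally Lipschitz function of a real mean can be debiased with finite variance and cost exactly where its Jensen gaps satisfy Definition 3.1. The criterion is the same for Gaussian inputs, Bernoulli inputs and arbitrary inputs of finite variance.

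Some questions remain. We have not characterized the exceptional null sets. For vector means, we found the threshold for classes of functions but not for individual functions. Finally, we did not charge for computing the weights $q_k$, which may be expensive for a rough $f$.

## Appendices

Throughout, $c$ denotes a positive constant that may change from line to line.

### A. Sketch of the proofs

An affine function commutes with expectation, so evaluating a chord on a fresh mini-batch creates no bias. Passing from one chord to the next costs a sum of nearby Jensen gaps. If this sum, divided by $r_k$, is about $a_k$, we reach level $k$ with probability about $4^{-k}a_k$. The level then contributes about $a_k$ to both the variance and the cost.

Conversely, a stopped Gaussian likelihood is a bump in $\theta$ of width $N^{-1/2}$. An unbiased estimator therefore writes $f$ as a superposition of bumps. The integral of $J$ for one bump is proportional to its height, whatever its width, and the total height is controlled by $\mathbb E_\theta[|T|\sqrt N]$.

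Two ideas come from harmonic analysis. Summable superpositions of Gaussians form the bump algebra of Meyer (1992). Our localization to closed sets follows the method of Marcinkiewicz, Stein and Zygmund (Stein, 1970).

### B. Proving that the condition is sufficient

Let $f$ be 1-Lipschitz and fix $\theta$. Define
$$a_k=2^{-k}+\sum_{b\in\Gamma_k}\frac{\kappa_k(b)}{(1+|b-\theta|/r_k)^2},\qquad S=1+\sum_{k\ge0}\sum_{b\in\Gamma_k}\frac{\kappa_k(b)}{(1+|b-\theta|/r_k)^{3/2}}.$$

**Lemma B.1.** For $1\le j\le k$ and all $y,y'$,
$$q_k(y)\le c4^{-k},\qquad q_j(y)\ge2^{(k-j)/2}q_k(y),\qquad q_k(y)\le\Big(1+\frac{|y-y'|}{r_k}\Big)^2q_k(y').\tag{3}$$
Moreover,
$$q_k(\theta)\ge r_k^2a_k,\qquad\sum_ka_k\le2S,\qquad\sum_k4^kq_k(\theta)\le cS.\tag{4}$$

*Proof.* For $j\ge k$, we have $\sum_{b\in\Gamma_j}(1+|b-y|/r_k)^{-2}\le3\cdot2^{j-k}$. Summing a geometric series gives the first bound in (3). The other two hold term by term, as do the first two bounds in (4).

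For the last bound, use $4^k\le r_k^{-2}$ and write $t=|b-\theta|/r_j$. The total coefficient of $\kappa_j(b)$ is at most
$$\sum_{i\ge0}2^{-3i/2}(1+t2^{-i})^{-2}\le c(1+t)^{-3/2},$$
as one sees by splitting the sum at $2^i=t$. ∎

**Proof of Theorem 4.1(a).** We regard the samples of all levels as defined, whether or not they are read. Until step #5, we condition on the grids.

Put $\xi_k=1+|Y_k-\theta|/r_k$. The median deviates from $\theta$ by more than $t2^{-k}$ only if five of the nine means do. By Chebyshev's inequality, this has probability at most $126(\sigma/t)^{10}$. Therefore
$$\mathbb E\xi_k^8\le c(1+\sigma)^8.\tag{5}$$

**#1 Unbiasedness.** By (3), $p_k\to0$, so the procedure stops. Chords have slope at most one in absolute value, so
$$|\ell_{k,y}(x)-f(\theta)|\le|x-\theta|+2|y-\theta|+2r_k.\tag{6}$$
It follows that $\sum_k\mathbb E|D_k|<\infty$. Integrating over $U$ shows that $T$ is integrable and $\mathbb ET=\sum_k\mathbb ED_k$.

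The variable $Z_k$ has mean $\theta$ and is independent of all the $Y_j$. We may therefore replace it by $\theta$ in $\mathbb ED_k$. The sum then telescopes to $\lim_k\mathbb E\ell_{k,Y_k}(\theta)$, which is $f(\theta)$ by (6).

**#2 Cost.** By (3), $p_k\le q_k(Y_{k-1})\le4\xi_{k-1}^2q_k(\theta)$. By (4) and (5),
$$\mathbb EN=10+10\sum_{k\ge1}4^k\,\mathbb Ep_k\le c(1+\sigma)^2S.$$

**#3 Size of the increments.** For $k\ge1$, let
$$R_k=|Y_k-\theta|+|Y_{k-1}-\theta|+2r_k,\qquad\zeta_k=1+R_k/r_k=\xi_k+2\xi_{k-1}.$$
We pass from $\ell_{k-1,Y_{k-1}}$ to $\ell_{k,Y_k}$ in two stages.

First, $\ell_{k,Y_{k-1}}-\ell_{k-1,Y_{k-1}}$ equals $\pm\frac12\kappa_k(b_0)(x-z)$. Here $b_0$ is the midpoint of the coarse cell, and $z$ is the endpoint it shares with the fine cell. Second, crossing a node $b\in\Gamma_k$ between $Y_{k-1}$ and $Y_k$ changes the chord by $\pm\kappa_k(b)(x-b)$.

All these points lie within $R_k$ of $\theta$. Hence
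$$|D_k|\le2(|Z_k-\theta|+R_k)\sum_{b\in\Gamma_k,\ |b-\theta|\le R_k}\kappa_k(b)\le2(|Z_k-\theta|+R_k)\,\zeta_k^2a_k.\tag{7}$$
Conditionally on all the $Y_j$, the mean of $D_k^2$ is thus at most $c\,r_k^2a_k^2(\sigma^2+\zeta_k^2)\zeta_k^4$.

**#4 Variance.** The three bounds in (3) give
$$\frac1{p_j}\le1+\sum_{i=1}^j\frac1{q_i(Y_{i-1})}\le\frac c{q_j(\theta)}\sum_{i=1}^j2^{-(j-i)/2}\xi_{i-1}^2.$$
Combine this with step #3, Hölder's inequality and (5). For $1\le j\le k$, we obtain
$$\mathbb E\frac{D_k^2}{p_j}\le c(1+\sigma)^8\frac{r_k^2a_k^2}{q_j(\theta)}\le c(1+\sigma)^8\,2^{-(k-j)/2}a_k.$$
Since $p_k$ is nonincreasing, integration over $U$ and the Cauchy–Schwarz inequality yield
$$\mathbb E(T-D_0)^2\le2\sum_{1\le j\le k}\mathbb E\frac{|D_jD_k|}{p_j}\le c(1+\sigma)^8\sum_{j\le k}2^{-(k-j)/4}\sqrt{a_ja_k}\le c(1+\sigma)^8S.$$
By (6), we also have $\mathbb E(D_0-f(\theta))^2\le c(1+\sigma)^2$.

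**#5 Averaging over the grids.** Averaging over $U''$ turns $\sum_{b\in\Gamma_k}$ into $r_k^{-1}\int db$. Averaging over $U'$ turns the sum over the scales $r_k$ into $(\ln2)^{-1}\int_0^1dh/h$. Thus $\mathbb ES=1+G_f(\theta)/\ln2$. ∎

**Lemma B.2.** If $f$ is Lipschitz, then $G_f<\infty$ almost everywhere on $\{J_f<\infty\}$.

*Proof.* We may assume that $f$ is 1-Lipschitz. For a nonempty compact $F$, substituting $b=\theta+th$ gives
$$\int_FG_f=\int_{\mathbb R}\int_0^1\frac{|\Delta_f(b,h)|}{h^2}\,w(b,h)\,dh\,db,\qquad w(b,h)=\int_F\frac{d\theta}{h(1+|b-\theta|/h)^{3/2}}.\tag{8}$$
With $\rho=\operatorname{dist}(b,F)$, we have $w\le4(1+\rho/h)^{-1/2}$ and $w\le|F|h^{1/2}\rho^{-3/2}$. We also have $|\Delta_f|\le2h$.

Take $F=\{J_f\le M\}\cap[-M,M]$, which is compact by Fatou's lemma. We bound the inner integral in (8).

- If $\rho>1$, it is at most $4|F|\rho^{-3/2}$.
- If $\rho\le1$, the range $h\le\rho$ contributes at most $16$.
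- If $\rho\le1$ and $b^*\in F$ is nearest to $b$, then $|\Delta_f(b,h)|\le|\Delta_f(b^*,h)|+4\rho$. So the range $h>\rho$ contributes at most $4(M+4)$.

Since $F$ is bounded, $\int_FG_f<\infty$. Now let $M\to\infty$. ∎

**Proof of Theorem 4.1(b).** Use (8) with $F=[0,1]$. The bound $w\le4$ and the first case above give $\int_0^1G_f\le4\int_{-1}^2J_f+16$. Apply part (a). ∎

**Proof of Theorem 3.1(a).** Choose compact intervals $K_0\subset K_1\subset\cdots\subset\Theta$ whose interiors cover $\Theta$. By repeating intervals, arrange that $f$ is $L(k+1)$-Lipschitz on $K_k$ for a fixed $L$. Let $f_k$ be $f$ composed with the projection onto $K_k$. Run the chord estimator with $\ell_{k,y}$ and $\kappa_k$ computed from $f_k$.

Lemma B.1 still holds, except that its first bound becomes $c(k+1)4^{-k}$. This is bounded and tends to zero, which is all we used.

Fix $\theta\in\Theta$. Choose $\delta>0$ and $m$ with $[\theta-2\delta,\theta+2\delta]\subset K_m$ and $2^{-m}\le\delta$. Constants may now depend on $f$ and $\theta$. Inequality (6) holds with an extra factor $c(k+1)$, so step #1 still proves unbiasedness.

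The final bound in (7) also holds up to a constant. If $k>m$ and $R_k\le\delta$, its proof is unchanged, because $f_k=f_{k-1}=f$ on the cells involved. Otherwise $\zeta_k^2a_k\ge2^k/c$, while the modified (6) gives $|D_k|\le c(k+1)(|Z_k-\theta|+R_k)$.

Steps #2 and #4 now show that the estimator is efficient if $\mathbb ES<\infty$. The terms of $S$ with $k\ge m$ and $|b-\theta|\le\delta$ are the same as for the single function $f_m$. The other terms total at most $c\sum_k(k+1)2^{-k/2}$. It therefore suffices that $G_{f_m}(\theta)<\infty$.

If $\theta\in\mathcal D_f$, then $J_{f_m}(\theta)<\infty$. By Lemma B.2, applied to each $f_m$, the exceptional $\theta$ form a null set.

Finally, suppose that $f'$ is $\alpha$-Hölder near $\theta$. Then $|\Delta_{f_m}(\theta+th,h)|\le ch^{1+\alpha}$ when $h$ and $|t|h$ are small, and it is at most $ch$ in general. Hence $G_{f_m}(\theta)\le c\int_0^1(h^\alpha+h^{1/2})\,dh/h<\infty$. ∎

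### C. Proving that the condition is necessary

We write $\operatorname{TV}$ for the total variation of a function.

**Lemma C.1.** If $v\in L^1(\mathbb R)$ is absolutely continuous and $v'$ has bounded variation, then
$$\int_{\mathbb R}J_v\le4\sqrt{\|v\|_1\operatorname{TV}(v')}.$$

*Proof.* We have $\Delta_v(x,h)=\int(h-|x-y|)_+\,dv'(y)$. Together with the triangle inequality, this gives
$$\int|\Delta_v(x,h)|\,dx\le\min\{h^2\operatorname{TV}(v'),\,4\|v\|_1\}.$$
Divide by $h^2$ and integrate over $h>0$. ∎

**Lemma C.2.** Let $f,g$ have locally bounded variation on $\Theta$ and agree on a compact set $K\subset\Theta$. Then $\mathcal D_f\cap K$ and $\mathcal D_g\cap K$ differ by a null set.

*Proof.* Let $\varphi=f-g$. For each bounded component $I$ of $\mathbb R\setminus K$, put $m_I=\sup_I|\varphi|$. Since $\varphi$ vanishes at the ends of each $I$, bounded variation gives $\sum_Im_I<\infty$. If $3I$ is the concentric interval of triple length, then
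$$\int_{\mathbb R\setminus3I}\int_I\frac{|\varphi(y)|}{(y-\theta)^2}\,dy\,d\theta\le2m_I.$$
So for almost every $\theta$, the inner integrals are summable over those $I$ with $\theta\notin3I$.

By the Borel–Cantelli lemma, almost every $\theta\in K$ lies in only finitely many $3I$. Apart from countably many $\theta$, it has positive distance from each of these $I$ and lies in the interior of the convex hull of $K$. Thus $|\varphi(y)|/(y-\theta)^2$ is integrable near $\theta$, and $\theta\in\mathcal D_\varphi$. The claim follows from $\Delta_f=\Delta_g+\Delta_\varphi$. ∎

**Lemma C.3.** Let $K\subset F\subset\Theta$ be nonempty compact sets with
$$|F\cap[x-s,x+s]|\ge\delta s\qquad\text{for all }x\in K,\ 0<s\le1.\tag{9}$$
Let $(T,N)$ be unbiased at $\mathcal N(\theta,1)$ for all $\theta\in F$, and put $H(\theta)=\mathbb E_\theta[|T|\sqrt N]$. Suppose that
$$A:=\frac{e^2}\delta\int_FH+\sum_I\min(1,|I|)\sum_{z\in\partial I}H(z)<\infty,$$
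where $I$ ranges over the components of $\mathbb R\setminus K$. Then some $g:\mathbb R\to\mathbb R$ satisfies $g=f$ on $K$, $\operatorname{TV}(g)\le2A$ and $\int_{\mathbb R}J_g\le10A$.

*Proof.* On $\{N<\infty\}$, let $\hat\theta$ be the mean of the $N$ samples. Define
$$s=N^{-1/2},\qquad u(\theta)=e^{-(\theta-\hat\theta)^2/(2s^2)},\qquad d\nu=e^{N\hat\theta^2/2}\,d\mathbb P_0.$$
Apply the Gaussian likelihood ratio on each event $\{N=n\}$. For any nonnegative or integrable $V$ determined at time $N$, this gives
$$\mathbb E_\theta V=\int V\,u(\theta)\,d\nu\qquad(\theta\in F).$$

Call an outcome *near* if $\operatorname{dist}(\hat\theta,K)\le s$, and *far* otherwise. On $K$, we will express $u$ as a sum of at most two bumps. Each bump $v$ will satisfy
$$\operatorname{TV}(v)=2\max v,\qquad\int J_v\le10\max v.\tag{10}$$

**#1 Near outcomes.** We use $u$ itself, which has height one. Since $\|u\|_1=\sqrt{2\pi}\,s$ and $\operatorname{TV}(u')=4e^{-1/2}/s$, Lemma C.1 gives (10). By (9), $\int_Fu\ge e^{-2}\delta s$. Hence
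$$\int_{\rm near}|T|\,d\nu\le\frac{e^2}\delta\int_F\int\frac{|T|}s\,u(\theta)\,d\nu\,d\theta=\frac{e^2}\delta\int_FH.$$

**#2 Far outcomes.** Let $I$ be the component containing $\hat\theta$, and let $z$ be a finite endpoint of $I$. Put $\eta=s^2/|z-\hat\theta|$, so that $\eta<s<|z-\hat\theta|$. Define $v_z$ to equal $u$ on the closed half-line that starts at $z$ and points away from $I$. On the other side, let $v_z$ decrease linearly to zero over length $\eta$ and then stay zero. Then $\sum_{z\in\partial I}v_z=u$ on $K$.

On the outer half-line, $u$ is convex and $u(\theta)\le u(z)e^{-|\theta-z|/\eta}$. Also $|u'(z)|=u(z)/\eta$. Consequently,
$$\max v_z=u(z),\qquad\|v_z\|_1\le\tfrac32\eta\,u(z),\qquad\operatorname{TV}(v_z')=4u(z)/\eta,$$
and Lemma C.1 gives (10). Since $s\le\min(1,|I|)$ for these outcomes,
$$\int_{{\rm far},\ \hat\theta\in I}|T|\,u(z)\,d\nu\le\min(1,|I|)\,H(z).$$

**#3 Superposition.** Set
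$$g=\int_{\rm near}Tu\,d\nu+\int_{\rm far}T\sum_zv_z\,d\nu.$$
By steps #1 and #2, the integral of $|T|$ times the heights of the bumps is at most $A$. Thus $g$ is well defined, and (10) gives both bounds. For $\theta\in K$, we have $g(\theta)=\mathbb E_\theta T=f(\theta)$. ∎

**Proof of Theorem 3.1(b).** Let $E$ be the Borel set of $\theta$ such that the estimator is efficient at $\mathcal N(\theta,1)$. By Cauchy–Schwarz, $H<\infty$ on $E$. Up to a null set, $E$ is a countable union of compact sets $F$ on which $H$ is bounded.

For such an $F$, let $K_\delta$ be the compact set of all $x\in F$ that satisfy the inequality in (9) for every $s\in(0,1]$. By Lebesgue's density theorem, the sets $K_{1/n}$ cover almost all of $F$.

For a nonempty $K=K_\delta$, we have $A<\infty$, because the bounded components of $\mathbb R\setminus K$ have finite total length. Lemma C.3 gives a function $g$ of bounded variation with $g=f$ on $K$ and $J_g<\infty$ almost everywhere. By Lemma C.2, almost every point of $K$ lies in $\mathcal D_f$. Hence $E\setminus\mathcal D_f$ is null.

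For Bernoulli inputs, let $\Phi$ be the standard normal distribution function. If $X_i\sim\mathcal N(\theta,1)$, then $\mathbf 1\{X_i>0\}$ is $\mathrm{Bernoulli}(\Phi(\theta))$. An estimator of $f$ from Bernoulli inputs thus gives an estimator of $f\circ\Phi$ from Gaussian inputs. Since $f$ is locally Lipschitz,
$$\Delta_{f\circ\Phi}(\theta,h)=\Delta_f(\Phi(\theta),\Phi'(\theta)h)+O(h^2).$$
So $\mathcal D_{f\circ\Phi}=\Phi^{-1}(\mathcal D_f)$, and the Gaussian case applies. ∎

**Proof of Theorem 4.1(c).** We may assume that the left side is finite and, after subtracting a constant, that $f(0)=0$. Since $N\ge1$, on $[-2,3]$ we have
$$H(\theta)\le\tfrac12(\mathbb E_\theta T^2+\mathbb E_\theta N)\le5(\operatorname{Var}_\theta T+\mathbb E_\theta N).$$
Choose $a\in[-2,-1]$ and $b\in[2,3]$ with $H(a)+H(b)\le\int_{-2}^3H$. Apply Lemma C.3 with $K=F=[a,b]$ and $\delta=1$. As $J_f=J_g$ on $[0,1]$, we obtain
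$$\int_0^1J_f\le10(e^2+1)\int_{-2}^3H.$$
The additive $1$ in the statement follows from $N\ge1$. ∎

### D. Smoothness classes

Write $\omega_k=\omega(2^{-k})$. The Dini integral converges exactly when $\sum_k\omega_k<\infty$.

**Proof of Theorem 3.2(a).** Constants may depend on $f$, $\omega$, $d$ and the input law. Let $\phi$ be a smooth even probability density supported in the unit ball, and put $f_k(x)=\int f(x+2^{-k}t)\phi(t)\,dt$.

Each $\partial_i\partial_j\phi$ is even and has integral zero. Hence both $f_k-f$ and $4^{-k}\partial_i\partial_jf_k$ are integrals of $\Delta_f(x,2^{-k}t)$ against fixed kernels. It follows that
$$|f_k-f|\le2^{-k}\omega_k,\qquad\|\nabla^2f_k\|\le c\,2^k\omega_k.$$
Let $\ell_{k,y}$ be the tangent plane of $f_k$ at $y$. Then
$$|\ell_{k,y}(x)-f(x)|\le c\,\omega_k\,(2^{-k}+2^k|x-y|^2).\tag{11}$$

Define $D_k$ by (1), with coordinatewise medians. Put $\zeta_k=1+2^k(|Y_k-\theta|+|Y_{k-1}-\theta|)$, which has bounded eighth moments as in (5). By (11), the affine function $\ell_{k,Y_k}-\ell_{k-1,Y_{k-1}}$ is bounded by $c\,\omega_{k-1}2^{-k}\zeta_k^2$ on the ball of radius $2^{-k}$ around $\theta$. Therefore
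$$|D_k|\le c\,\omega_{k-1}\zeta_k^2\,(2^{-k}+|Z_k-\theta|),\qquad\mathbb ED_k^2\le c\,4^{-k}\omega_{k-1}^2.$$

Draw an independent level $L\ge1$ with probabilities $\pi_k\propto4^{-k}\omega_{k-1}$, and return $D_0+D_L/\pi_L$. Telescoping and (11) show that this is unbiased. The expected cost and the second moment of $D_L/\pi_L$ are both at most $c\sum_k\omega_k$. Finally, $D_0$ has finite variance, since $|D_0|\le c(1+|Y_0|)^2(1+|Z_0|)$. ∎

**Proof of Theorem 3.2(b).** Let $\alpha_k=\min(\omega_k,1/k)$. This sequence is nonincreasing and square summable, and $\sum_k\alpha_k=\infty$ by Cauchy condensation. Define
$$W(x)=\sum_{k\ge1}\alpha_k2^{-k}\cos(2^kx).$$
Its derivative is locally in $L^2$, so $W$ is locally absolutely continuous. Splitting at $2^{-k}=h$ and using both monotonicity assumptions on $\omega$, we get
$$|\Delta_W(x,h)|\le\sum_k\alpha_k2^{-k}\min(4,4^kh^2)\le c\,h\,\omega(h).$$

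Let $\psi$ be an even Schwartz function whose Fourier transform equals one at $\pm1$ and is supported in $\{1/2<|\xi|<2\}$. Then
$$\alpha_k\cos(2^k\theta)=\int_0^\infty\Delta_W(\theta,h)\,4^k\psi(2^kh)\,dh.$$
Since $\sum_k4^k|\psi(2^kh)|\le c/h^2$, it follows that
$$\sum_k\alpha_k|\cos(2^k\theta)|\le c\int_0^\infty|\Delta_W(\theta,h)|\,h^{-2}\,dh.$$
The left side is always infinite, because $|\cos t|+|\cos2t|\ge1/2$. As $W$ is bounded, $\mathcal D_W$ is empty.

Take $f(x)=W(x_1)/c\in\mathcal C_\omega$. For fixed $\theta_2,\dots,\theta_d$, the last $d-1$ input coordinates can be simulated from auxiliary randomness. Theorem 3.1(b) and Fubini's theorem finish the proof. ∎

We use the following theorem of Whitney (1951): a function on $\mathbb R$ that is differentiable almost everywhere agrees with a $C^1$ function outside a set of arbitrarily small measure.

**Proof of Corollary 3.3.** Take $W$ with $\alpha_k=1/k$. Choose $f_n\in C^1(\mathbb R)$ with $|\{f_n\ne W\}|\le1/n$. By Lemma C.2, $|\mathcal D_{f_n}|\le1/n$.

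Let the $t_n$ be independent and uniform on $[0,\varepsilon_n]$, with $\varepsilon_n>0$ so small that $f=\sum_nt_nf_n$ converges locally in $C^1$. For almost every $\theta$, some $n$ has $\theta\notin\mathcal D_{f_n}$. The functions $g$ with $\theta\in\mathcal D_g$ form a vector space. So, given the other coefficients, at most one value of $t_n$ puts $\theta$ in $\mathcal D_f$. By Fubini's theorem, $\mathcal D_f$ is almost surely null. Apply Theorem 3.1(b). ∎

### E. Non-adaptive estimators

**Proof of Theorem 3.4.**

**#1 The function.** Let $\Lambda:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $h_k=8^{-k}/k!$, so that $h_{k-1}=8kh_k$. Define
$$g=\sum_{k\ge1}g_k,\qquad g_k(x)=\frac{h_k}{\sqrt k}\sum_{b\in h_{k-1}\mathbb Z}\Lambda\Big(\frac{x-b}{h_k}\Big).$$
The heights of the bumps of $g_k$ total $k^{-3/2}/8$ per unit length. Thus $g$ has locally bounded variation and, by Lemma C.1, $J_g$ is locally integrable.

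By Whitney's theorem, some $f\in C^1(\mathbb R)$ equals $g$ on a set $E$ of positive measure. By Lemma C.2, we may assume that $E\subset\mathcal D_f$.

Suppose that a non-adaptive estimator is efficient on a subset of $E$ of positive measure. Then it is unbiased, with $\mathbb E_\theta T^2\le M$, on a compact set $F\subset E$ of positive measure.

**#2 A three-point bound.** Let $x,x\pm h\in F$. Condition on the auxiliary randomness, which fixes $N=n$. Let $p_0,p_+,p_-$ be the sample densities at these three means. A direct calculation gives
$$\int\frac{(p_++p_--2p_0)^2}{p_++p_-+2p_0}\le\min\{4,\ 2(\cosh(nh^2)-1)\}\le c\min(1,n^2h^4).$$
By unbiasedness and Cauchy–Schwarz,
$$\frac{\Delta_g(x,h)^2}{h^2}\le cM\,\mathbb E\min(h^{-2},N^2h^2).\tag{12}$$
Summed over $h=2h_k$, $k\ge1$, the right side is at most $cM\,\mathbb EN<\infty$.

**#3 Contradiction.** Let $\mathcal K$ be the set of $k$ for which some $x$ within $h_k/2$ of $h_{k-1}\mathbb Z$ has $x,x\pm2h_k\in F$. For such an $x$, we have $|\Delta_{g_k}(x,2h_k)|=2h_k/\sqrt k$. The other levels contribute at most
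$$c\,h_k^2\sum_{j<k}h_j^{-1}+4\sum_{j>k}h_j\le c\,h_k/k.$$
So (12) implies $\sum_{k\in\mathcal K}1/k<\infty$.

On each unit interval, the events $\{\theta\bmod h_{k-1}<h_k\}$ are independent, with probabilities $1/(8k)$. By the second Borel–Cantelli lemma, almost every $\theta$ satisfies infinitely many of them with $k\notin\mathcal K$. Choose such a $\theta$ that is also a density point of $F$.

Along these $k$, some $b\in h_{k-1}\mathbb Z$ lies within $h_k$ of $\theta$, and $F$ fills all but $o(h_k)$ of $[b-3h_k,b+3h_k]$. For large $k$, this gives an $x$ with $|x-b|\le h_k/2$ and $x,x\pm2h_k\in F$. Hence $k\in\mathcal K$, a contradiction. ∎
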